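\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,mathrsfs}
\allowdisplaybreaks[4]

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\re}{\mathbb{R}}
\newcommand{\Lyn}{\mathscr{L}}
\newcommand{\Pas}{\mathcal{P}}
\newcommand{\card}{\operatorname{card}}
\newcommand{\shuffle}{\mathbin{\sqcup\mkern-3mu\sqcup}}
\newcommand{\abs}[1]{\left\vert #1\right\vert}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}

\begin{document}

\title[A Superfactorial Lower Bound for Lyndon Word Transduction]
{A Superfactorial Lower Bound for the \\ Lyndon Word Transduction of Chen--Fliess Series}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A Chen--Fliess series can be evaluated from fewer iterated integrals if every word is first rewritten as a shuffle polynomial in Lyndon words. Gray, Raza, Berlin and Duffaut Espinosa represented this transduction on words of length $k$ by a matrix $T_k$ and observed numerically that its norm seems to outgrow $k!$. It is proved here that no power of $k!$ is enough. Over any finite alphabet with at least two letters, $T_k$ has an entry of absolute value at least $\exp(\gamma k^2)$ for all sufficiently large $k$, where $\gamma>0$ is an absolute constant. In contrast, the maximum row sum of $T_k^{-1}$ is exactly $k!$, which settles a problem left open by those authors. The lower bound yields a single-input generating series with coefficients bounded by $\exp(-\gamma k^2/2)$ whose transduced series has unbounded terms for every input that has one sign and is not almost everywhere zero. Thus, no Gevrey condition on a generating series guarantees that the transduction preserves local convergence. The proof exhibits a Fibonacci recursion inside the elimination of non-Lyndon words.
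\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

The iterated integrals in a Chen--Fliess series \cite{Fliess_81} are not algebraically independent, since they multiply by the shuffle product. By Radford's theorem \cite{Radford_79}, each of them is a unique polynomial in the integrals indexed by Lyndon words. Gray, Raza, Berlin and Duffaut Espinosa \cite{Gray-etal_25} turned this fact into a numerical method, the \emph{Lyndon word transduction}, which saves a large share of the integrations. On words of length $k$ it is given by a \emph{Lyndon transformation matrix} $T_k$. The size of $T_k$ controls both the convergence of the new series and its sensitivity to errors. For two letters, the maximum absolute row sums $\norm{T_k}_\infty$ are listed in \cite[Section 4.3]{Gray-etal_25} up to $\norm{T_{12}}_\infty=7919797428$, with the remark that a bound of the form $KM^k(k!)^s$ appears to need $s>1$. The goal of this paper is to show that no value of $s$ suffices.

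The main result is that, over any finite alphabet with at least two letters,
\[
\norm{T_k}_\infty\geq \exp(\gamma k^2)
\]
for all sufficiently large $k$, where $\gamma>0$ is an absolute constant. This limits what any convergence theory for the transduction can achieve. There is a generating series with coefficients bounded by $\exp(-\gamma k^2/2)$ whose transduced series diverges for every input that has one sign and is not almost everywhere zero. The statement in \cite[Theorem 4.7]{Gray-etal_25} that local convergence is preserved is therefore false, and it cannot be repaired by assuming that the coefficients decay like some power of $1/k!$. The ill-conditioning is entirely in one direction: a short injection shows that $\norm{T_k^{-1}}_\infty=k!$, an equality posed as an open problem in \cite{Gray-etal_25}. The exact order of $\norm{T_k}_\infty$ is not determined here. The upper bound given below is doubly exponential.

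The closest related estimates are those of Beauchard, Le Borgne and Marbach \cite{Beauchard-etal_22} for the structure constants of free Lie algebras. These constants grow at most factorially in every Hall basis and only geometrically in the Lyndon basis. Le Borgne and Marbach \cite{LeBorgne-Marbach_26} recently proved that Sussmann's infinite product converges locally for analytic vector fields in every Hall basis, including the Lyndon basis. Both results concern Lyndon \emph{brackets} and their dual coordinates. The transduction instead uses the coefficients of the Lyndon \emph{words} themselves. The two sets of coordinates are related by a unitriangular matrix \cite[Theorem 5.1]{Reutenauer_93}, which is inverted in log-signature software \cite{Reizenstein-Graham_20} and in the analysis of exponential integrators \cite{Hofstatter-etal_19}. The word coefficients are also used directly as log-signature coordinates in \cite{Kidger-Lyons_21}. For two letters and infinitely many degrees $k$, the inverse of this matrix will be seen to have entries of size $\exp(\gamma k^2-O(k))$. No earlier lower bound exceeding every power of $k!$ appears to be known for this inverse or for $T_k$.

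The difficulty is cancellation, since an entry of $T_k$ is a signed sum over long chains of words. The idea of the proof is to choose a word for which this sum can be followed exactly. The word has seven distinct letters, and the relevant chains pass through at most $3n+3$ possible prefixes. At each step the smallest letter $a$ may slide past copies of the bracket $[a,b]$, with which it anticommutes modulo non-Lyndon words. These signs turn an otherwise periodic recursion into the Fibonacci recursion. Each of about $45n$ copies of $[a,b]$ then contributes a factor exponential in $n$, and the chains that visit every prefix dominate all the others. Finally, the seven letters are encoded by binary words in a way that preserves the coefficient in question. The successive removal of prefixes is in the spirit of Lazard elimination \cite{Reutenauer_93}.

The needed background is collected in Section~\ref{sec:preliminaries}. The seven letter construction occupies Section~\ref{sec:construction}. Growth bounds for $T_k$ and $T_k^{-1}$ are derived in Section~\ref{sec:growth}, and their consequences for Chen--Fliess series and Lie polynomials are given in Section~\ref{sec:consequences}. Section~\ref{sec:conclusions} concludes the paper. Two technical lemmas are proved in the appendices.

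\section{Preliminaries}
\label{sec:preliminaries}

Let $X$ be a finite, totally ordered alphabet. Words in $X^\ast$ are ordered lexicographically, a proper prefix being smaller than the whole word. The length of $\eta\in X^\ast$ is $\abs{\eta}$, and $(c,\eta)$ is its coefficient in a series $c$. This pairing is extended linearly to polynomials in the second argument. The \emph{content} of a word is the multiset of its letters. A nonempty word is a \emph{Lyndon word} if it is smaller than each of its nonempty proper suffixes. The set of Lyndon words is denoted by $L$. Every word has a unique factorization into a non-increasing sequence of Lyndon words \cite{Chen-etal_58}.

\subsection{Chen--Fliess series and Lyndon word transduction}

Suppose $X=\{x_0<x_1<\cdots<x_m\}$. Given integrable inputs $u_1,\ldots,u_m$, put $u_0=1$, $E_\emptyset[u]=1$, and
\[
E_{x_i\eta}[u](t)=\int_0^t u_i(\tau)E_\eta[u](\tau)\,d\tau .
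\]
The Chen--Fliess series of $c$ is $F_c[u]=\sum_{\eta}(c,\eta)E_\eta[u]$. A \emph{Gevrey condition of order} $s\in\re$ is a bound
\[
\abs{(c,\eta)}\leq KM^{\abs{\eta}}(\abs{\eta}!)^s,\quad \eta\in X^\ast,
\]
with $K,M>0$. The series $c$ is called \emph{locally convergent} if it satisfies such a bound with $s=1$ \cite{Gray-Wang_02}.

Radford's theorem \cite{Radford_79}, \cite[Theorem 6.1]{Reutenauer_93} states that the shuffle algebra is freely generated by $L$. Let $\Lyn:\re\langle X\rangle\rightarrow\re[L]$ be the resulting isomorphism, so that
\[
\Lyn^{-1}(l_1\cdots l_s)=l_1\shuffle\cdots\shuffle l_s
\]
for each monomial $\ell=l_1\cdots l_s$. The map $\Lyn$ preserves content. The same theorem states that, if $l_1\geq\cdots\geq l_s$, this shuffle product is a positive integer multiple of the concatenation $l_1\cdots l_s$ plus smaller words. The matrix $T_k$ has the entries $(\Lyn(\eta),\ell)$, where $\eta$ and $\ell$ both have total length $k$. Thus, $T_k^{-1}$ is triangular in a suitable ordering, with nonnegative entries and a positive integer diagonal. The \emph{transduced series} of \cite{Gray-etal_25} is
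\begin{equation}\label{eq:transduced}
F_{\Lyn(c)}[u]=\sum_{\ell=l_1\cdots l_s}(\Lyn(c),\ell)\,E_{l_1}[u]\cdots E_{l_s}[u].
\end{equation}

\subsection{Lie polynomials and Lyndon words}

Two standard facts will be used. First, if $p$ is a Lie polynomial, then $(p,\xi\shuffle\zeta)=0$ for all nonempty words $\xi,\zeta$ \cite{Ree_58}, \cite[Theorem 3.1]{Reutenauer_93}. Second, the standard bracketing $P_l$ of a Lyndon word $l$ is equal to $l$ plus a combination of larger words with the same content \cite[Theorem 5.1]{Reutenauer_93}.

\begin{lemma}\label{le:dual}
Let $\eta$ be a nonempty word. Every Lie polynomial $p$ satisfies
\begin{equation}\label{eq:Ree}
(p,\eta)=\sum_{l\in L}(\Lyn(\eta),l)\,(p,l).
\end{equation}
For each $l\in L$ there is a Lie polynomial $Q_l$, supported on words with the content of $l$, such that $(Q_l,l')=\delta_{ll'}$ for all $l'\in L$. Moreover, $(\Lyn(\eta),l)=(Q_l,\eta)$, and this number is zero if $l>\eta$.
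\end{lemma}

\begin{proof}
Pair $p$ with $\eta=\sum_\ell(\Lyn(\eta),\ell)\Lyn^{-1}(\ell)$. Monomials with two or more factors contribute nothing, which gives \eqref{eq:Ree}. By triangularity, $Q_l$ can be found as a combination of the $P_{l'}$ with $l'\geq l$. It then involves no word smaller than $l$. Setting $p=Q_l$ in \eqref{eq:Ree} completes the proof.
\end{proof}

\begin{example}
For $l=x_0x_0x_1$, one has $Q_l=[x_0,[x_0,x_1]]=x_0x_0x_1-2x_0x_1x_0+x_1x_0x_0$. Hence, $l$ appears in $\Lyn(x_0x_1x_0)$ with coefficient $-2$.
\end{example}

Brackets with several arguments are read from the left. Their expansion is
\begin{equation}\label{eq:left-normed}
[p_0,p_1,\ldots,p_s]:=[\cdots[p_0,p_1],\ldots,p_s]
=\sum_{S\subseteq\{1,\ldots,s\}}(-1)^{\abs{S}}\,\overleftarrow{p_S}\;p_0\;p_{S^c},
\end{equation}
where $p_S$ is the product of the $p_i$, $i\in S$, in increasing order, and $\overleftarrow{p_S}$ is their product in decreasing order.

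\section{Large Lyndon Coefficients over Seven Letters}
\label{sec:construction}

In this section, a word is constructed whose Lyndon expansion has a very large coefficient. The alphabet is
\[
Y=\{a<g<b<e<y_0<y_1<y_2\}.
\]
Fix $n\geq1$, and set $N=3n+2$ and $J=15N$. For $0\leq\nu\leq N$, define
\[
r_\nu=n-\lfloor\nu/3\rfloor,\qquad h_\nu=a\,g\,e^{r_\nu}y_\nu,
\]
where subscripts on $y$ are read modulo $3$. Then $h_0<h_1<\cdots<h_N$, and none of these words is a prefix of another. The word of interest is
\begin{equation}\label{eq:eta}
\eta=h_N\eta',\qquad \eta'=e^{2n}\,h_{N-1}\,(ab)^J\,g\,y_0\,e^n .
\end{equation}
It is not a Lyndon word, and it contains each $y_i$ exactly once. The Fibonacci numbers are denoted by $f_0=0$, $f_1=f_2=1,\ldots$

\begin{theorem}\label{th:seven}
There is a Lyndon word $l$ over $Y$ such that
\[
\abs{(\Lyn(\eta),l)}\geq 2^{-J-2n-4}\,(n!)^3\,f_N^{\,J}.
\]
\end{theorem}

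The proof is given at the end of the section. First, the coefficients of $\Lyn(\eta)$ are assembled into a linear functional. Then an exact recursion for this functional is derived.

\subsection{A functional vanishing on Lie polynomials}

Define a linear functional $\Theta$ on $\re\langle Y\rangle$ by its values on words,
\[
\Theta(w)=
\begin{cases}
(\Lyn(\eta),w), & w\in L,\\
-1, & w=\eta,\\
0, & \text{otherwise}.
\end{cases}
\]
By Lemma~\ref{le:dual}, $\Theta$ vanishes on all Lie polynomials and on all words larger than $\eta$. It also vanishes on words whose content differs from that of $\eta$. Write $\Theta_\nu(p)=\Theta(h_\nu p)$.

Introduce the Lie polynomials
\[
B=[a,b],\qquad G_\nu=[g,\underbrace{e,\ldots,e}_{r_\nu},y_\nu],\qquad A_\nu=[a,G_\nu].
\]
Explicitly,
\begin{equation}\label{eq:G}
G_\nu=\sum_{j=0}^{r_\nu}(-1)^j\binom{r_\nu}{j}
\left(e^jg\,e^{r_\nu-j}y_\nu-y_\nu\, e^jg\,e^{r_\nu-j}\right).
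\end{equation}
A \emph{passive factor} is a letter other than $a$, a bracket $[a,x]$ with a letter $x>g$, or one of the $G_\nu$. Let $\Pas$ be the unital algebra generated by the passive factors. A product of factors $e$ and $B$, possibly empty, will be called \emph{simple}.

\begin{lemma}\label{le:reroot}
Suppose each of $p_1,\ldots,p_s$ is either a passive factor or one of the $A_\mu$. Then
\begin{equation}\label{eq:reroot}
\Theta_\nu(p_1\cdots p_s)=
\sum_{\substack{i,\rho\\ p_i=A_\rho}}\;\sum_{S\subseteq\{1,\ldots,i-1\}}(-1)^{\abs{S}}\,
\Theta_\rho\left(\overleftarrow{p_S}\,A_\nu\,p_{S^c}\,p_{i+1}\cdots p_s\right),
\end{equation}
where $S^c$ is the complement of $S$ in $\{1,\ldots,i-1\}$. In particular, $\Theta_\nu$ vanishes on $\Pas$.
\end{lemma}

\begin{proof}
Every word in a passive factor begins with a letter other than $a$ or with $ax$, where $x>g$. By \eqref{eq:G}, the same holds for every word in $A_\mu$ except $h_\mu$, which has coefficient one. Any word beginning in this way is larger than $\eta$. Therefore, $\Theta$ annihilates a product whose first factor is passive, and $\Theta(A_\mu p)=\Theta_\mu(p)$. Now apply $\Theta$ to the Lie polynomial $[A_\nu,p_1,\ldots,p_s]$ and use \eqref{eq:left-normed}.
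\end{proof}

An application of \eqref{eq:reroot} will be called a \emph{rerooting}. The next lemma lists the words that can be discarded. Its proof is in Appendix~\ref{app:vanishing}.

\begin{lemma}\label{le:vanishing}
For a word $w$, one has $\Theta_\nu(w)=0$ in each of the following cases:
\begin{enumerate}
\item[(i)] $w$ has a nonempty suffix smaller than $h_0$;
\item[(ii)] $\nu<N$, and $w$ has a factor $h_\mu$ with $\mu<\nu$;
\item[(iii)] $w$ contains $g$, and no $y_i$ occurs after its last $g$.
\end{enumerate}
\end{lemma}

\subsection{Reduction rules}

After a rerooting, the factor $A_\nu$ typically has a smaller index than the prefix $h_\rho$. It is removed by moving its letter $a$ to the right according to the following rules.

\begin{lemma}\label{le:slide}
Let $U,V\in\Pas$, $0\leq\rho\leq N$, and $x\in\{e,y_0,y_1,y_2\}$. Then
\begin{equation}\label{eq:slide}
\begin{gathered}
\Theta_\rho(UaxV)=\Theta_\rho(UxaV),\qquad
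\Theta_\rho(UaBV)=-\Theta_\rho(UBaV),\\
\Theta_\rho(Ua)=0 .
\end{gathered}
\end{equation}
If, in addition, $V$ is simple or $V=V_1G_\lambda V_2$ with $V_1,V_2$ simple, then
\begin{equation}\label{eq:expand}
\Theta_\rho(UaG_\mu V)=\sum_{j=0}^{r_\mu}(-1)^j\binom{r_\mu}{j}\Theta_\rho(Ue^jh_{\mu+3j}V).
\end{equation}
\end{lemma}

\begin{proof}
The first identity holds because $U[a,x]V\in\Pas$. The other two follow from Lemma~\ref{le:vanishing}(i), since $aB+Ba=aab-baa$.

To prove \eqref{eq:expand}, substitute \eqref{eq:G} and move $a$ up to the letter $g$ using \eqref{eq:slide}. The first family of terms in \eqref{eq:G} gives the right-hand side. The second gives words ending in $a\,g\,e^{i}w$, where $w$ occurs in $V$. If $V$ is simple, or if the letter $y_\lambda$ precedes $g$ in $w$, then Lemma~\ref{le:vanishing}(iii) applies. Otherwise, the first letter of $w$ other than $e$ is $a$, $g$ or $b$. In that case, $a\,g\,e^iw<h_0$, and Lemma~\ref{le:vanishing}(i) applies.
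\end{proof}

For $\mu\not\equiv\rho\pmod 3$ and $0\leq j\leq r_\mu$, define
\[
\beta_j(\mu,\rho)=\binom{r_\mu}{j}\sum_{\substack{0\leq i\leq j\\ \mu+3i>\rho}}(-1)^i\binom{j}{i}.
\]
This number is zero unless $\mu+3j>\rho$. If $\mu>\rho$, then $\beta_j(\mu,\rho)=\delta_{j0}$. If $\mu<\rho<\mu+3$ and $r_\mu\geq1$, then $\beta_1(\mu,\rho)=-r_\mu$. In all cases,
\begin{equation}\label{eq:beta-bound}
\max\{\abs{\beta_j(\mu,\rho)},\abs{\beta_j(\mu,\rho)-\delta_{j0}}\}\leq 2^j\,\frac{r_\mu!}{r_{\mu+3j}!}.
\end{equation}

\begin{lemma}\label{le:reduce}
Let $\nu<\rho<N$, and let $\nu,\rho,\lambda$ be distinct modulo $3$. If $U\in\Pas$ and $V,V_1,V_2$ are simple, then
\begin{align}
\Theta_\rho(UA_\nu V)&=\sum_j\beta_j(\nu,\rho)\,\Theta_\rho(Ue^jA_{\nu+3j}V),\label{eq:D1}\\
\Theta_\rho(UA_\nu V_1G_\lambda V_2)&=\sum_j\beta_j(\nu,\rho)\,\Theta_\rho(Ue^jA_{\nu+3j}V_1G_\lambda V_2)\label{eq:D2}\\
&\quad+\sum_{j,i}(\beta_j(\nu,\rho)-\delta_{j0})\,\beta_i(\lambda,\rho)\notag\\
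&\hspace{0.9in}\cdot\Theta_\rho(Ue^jG_{\nu+3j}\overline{V}_1e^iA_{\lambda+3i}V_2),\notag
\end{align}
where $\overline{V}_1$ is obtained from $V_1$ by replacing $B$ with $-B$.
\end{lemma}

\begin{proof}
Let $\mu\not\equiv\rho\pmod 3$, and let $W$ have either of the two forms permitted for $V$ in \eqref{eq:expand}. The first step is to show that
\begin{equation}\label{eq:advance}
\Theta_\rho(UaG_\mu W)=\sum_j\beta_j(\mu,\rho)\,\Theta_\rho(Ue^jaG_{\mu+3j}W).
\end{equation}
Put $r=r_\mu$ and $\theta_d=\Theta_\rho(Ue^dh_{\mu+3d}W)$. By \eqref{eq:expand}, the coefficient of $\theta_d$ on the left is $(-1)^d\binom{r}{d}$. On the right it is
\[
\sum_j\beta_j(\mu,\rho)(-1)^{d-j}\binom{r-j}{d-j}
=\binom{r}{d}\sum_j(-1)^{d-j}\binom{d}{j}\sum_{\mu+3i>\rho}(-1)^i\binom{j}{i}.
\]
By binomial inversion, this equals $(-1)^d\binom{r}{d}$ whenever $\mu+3d>\rho$. The remaining $\theta_d$ vanish by Lemma~\ref{le:vanishing}(ii), so \eqref{eq:advance} holds.

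If $W$ is simple, then \eqref{eq:slide} gives $\Theta_\rho(U'G_\mu aW)=0$ for all $U'\in\Pas$ and all $\mu$. Hence, $aG_\mu$ and $A_\mu$ are interchangeable in front of a simple product, and \eqref{eq:D1} follows from \eqref{eq:advance}.

Now take $W=V_1G_\lambda V_2$. Write $A_\nu=aG_\nu-G_\nu a$, apply \eqref{eq:advance}, and substitute $aG_{\nu+3j}=A_{\nu+3j}+G_{\nu+3j}a$. The result is the first sum in \eqref{eq:D2} plus
\[
\sum_j(\beta_j(\nu,\rho)-\delta_{j0})\,\Theta_\rho(Ue^jG_{\nu+3j}\,a\,V_1G_\lambda V_2).
\]
Move $a$ through $V_1$ by \eqref{eq:slide}, which turns $V_1$ into $\overline{V}_1$. Then apply \eqref{eq:advance} to $aG_\lambda V_2$, and replace $aG_{\lambda+3i}$ by $A_{\lambda+3i}$.
\end{proof}

A term of the double sum in \eqref{eq:D2} will be called an \emph{exchange}. Exchanges are the source of the growth. The recursion terminates at $\rho=N$, where the values are explicit.

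\begin{lemma}\label{le:terminal}
Let $\nu,\lambda,N$ be distinct modulo $3$, and let $V_1,V_2,V_3$ be simple. Then $\Theta_N(V_1G_\lambda V_2A_\nu V_3)=0$. Furthermore, $\Theta_N(V_1A_\nu V_2G_\lambda V_3)$ is equal to $(-1)^{r_\nu+1}$ if
\[
\nu\equiv1\!\!\pmod 3,\quad \lambda=N-2,\quad V_1=e^{2n-r_\nu},\quad V_2=B^J,\quad V_3=e^n,
\]
and it is zero otherwise.
\end{lemma}

\begin{proof}
Write $A_\nu=aG_\nu-G_\nu a$ and apply Lemma~\ref{le:slide}. Both quantities become combinations of terms $\Theta_N(Uh_\mu V)$ with $\mu<N$, where $U$ is a product of factors $e$, $B$ and $G_i$. No word in $h_NUh_\mu V$ is Lyndon, so such a term equals $-(Uh_\mu V,\eta')$. The factor $ag$ occurs only once in $\eta'$. Hence, a nonzero term must have $U=e^{2n}$ and $\mu=N-1$.

This rules out every term in which some $G_i$ stands to the left of $h_\mu$. Only the term $j=r_\nu$ in the expansion \eqref{eq:expand} of $V_1aG_\nu V_2G_\lambda V_3$ remains, and it requires $\nu\equiv1\pmod 3$ and $V_1=e^{2n-r_\nu}$. Its value is $(-1)^{r_\nu+1}$ times the coefficient of $(ab)^Jg\,y_0e^n$ in $V_2G_\lambda V_3$. In this word, $g$ is preceded by $b$ and followed by $y_0$. By \eqref{eq:G}, the coefficient is therefore zero unless $G_\lambda=[g,y_0]$, $V_2=B^J$ and $V_3=e^n$, in which case it is one.
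\end{proof}

\subsection{Summing the recursion}

Consider expressions of the form
\begin{equation}\label{eq:state}
\Theta_\nu(V_1\,C\,V_2\,C'\,V_3),\qquad \{C,C'\}=\{A_\rho,G_\lambda\},
\end{equation}
where $V_1,V_2,V_3$ are simple and $\nu,\rho,\lambda$ are distinct modulo $3$. If $\rho>\nu$, a rerooting converts \eqref{eq:state} into expressions of the same form with prefix $h_\rho$. When $\rho<N$, Lemma~\ref{le:reduce} rewrites these so that the index of the factor $A$ again exceeds that of the prefix. When $\rho=N$, Lemma~\ref{le:terminal} evaluates them. This procedure will be applied to
\[
\Theta_0(B^JG_2A_1).
\]

A \emph{path} specifies, at every stage, whether $G_\lambda$ is moved to the left in the rerooting and which term of Lemma~\ref{le:reduce} is selected. The choices made for the individual factors $e$ and $B$ in \eqref{eq:reroot} are not specified but summed over. To keep track of them, assign to \eqref{eq:state} the commutative monomial in which $\sigma_i$ and $\tau_i$ have exponents equal to the numbers of factors $e$ and $B$ in $V_i$, respectively. At any stage, the \emph{symbol} of a path is the corresponding linear combination of these monomials. The initial symbol is $\tau_1^J$. By Lemma~\ref{le:terminal}, the contribution of a path is either zero or, up to sign, the coefficient of $\sigma_1^{2n-r_\nu}\sigma_3^n\tau_2^J$ in its final symbol, where $A_\nu$ is the factor present after the last rerooting.

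In a rerooting, each factor $e$ or $B$ to the left of $A_\rho$ independently moves left with sign $-1$ or stays to the right of $A_\nu$ with sign $+1$. The symbol therefore undergoes a linear substitution, which is the same for $z=\sigma$ and $z=\tau$. There are three cases. In the table, ``order'' refers to the indices of the prefix, $C$ and $C'$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c||c|c|c|}\hline
case & old order & new order & image of $(z_1,z_2,z_3)$\\ \hline\hline
I & $\nu,\lambda,\rho$ & $\rho,\nu,\lambda$ & $(z_2-z_1,\;z_3-z_1,\;z_3)$\\ \hline
II & $\nu,\lambda,\rho$ & $\rho,\lambda,\nu$ & $(z_3-z_2,\;z_3-z_1,\;z_3)$\\ \hline
III & $\nu,\rho,\lambda$ & $\rho,\nu,\lambda$ & $(z_2-z_1,\;z_2,\;z_3)$\\ \hline
\end{tabular}
\end{center}
Case II, in which $G_\lambda$ moves left, carries an extra sign $-1$ and is followed by \eqref{eq:D1}. Cases I and III are followed by \eqref{eq:D2}. Apart from its scalar coefficient, a reduction multiplies the symbol by $\sigma_2^j$ in \eqref{eq:D1}, by $\sigma_1^j$ in the first sum of \eqref{eq:D2}, and by $\sigma_1^j\sigma_2^i$ in an exchange. An exchange also replaces $\tau_2$ with $-\tau_2$. No reduction changes the order of the three residues modulo $3$.

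If the residue $\kappa$ currently occupies position $i$, set
\[
v_\kappa=\sigma_i-\sigma_{i-1},\qquad w_\kappa=\tau_i-\tau_{i-1},
\]
where $\sigma_0=\tau_0=0$ and subscripts on $v$ and $w$ are read modulo $3$. Inspection of the table shows that a rerooting sends each $v_\kappa$ and $w_\kappa$ to the variable of the same name for the new order. That is, in these variables a rerooting leaves the symbol unchanged up to sign. The symbol of a path consequently has the form
\begin{equation}\label{eq:symbol}
\omega\cdot\Pi\cdot(\alpha_1\tau_1+\alpha_2\tau_2+\alpha_3\tau_3)^J,
\end{equation}
where $\omega$ is, up to sign, the product of the scalar coefficients taken from Lemma~\ref{le:reduce}, and $\Pi$ is a product of linear forms, each the sum of one or two of $v_0,v_1,v_2$.

A path is called \emph{complete} if its prefixes run through all of $h_0,h_1,\ldots,h_N$.

\begin{lemma}\label{le:complete}
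The total contribution of the complete paths is $\pm(n!)^3f_N^{\,J}$.
\end{lemma}

\begin{proof}
Along a complete path, the reduction performed at prefix $h_{\nu+1}$, where $\nu+1<N$, must replace $A_\nu$ with an expression containing $A_{\nu+2}$. Only an exchange can change the residue of the factor $A$. After an exchange, $C$ is again the factor $G$. So each of the first $N-1$ stages is a rerooting of type I followed by an exchange. The last rerooting is also of type I, since type II contributes zero by Lemma~\ref{le:terminal}.

One such stage maps $(\alpha_1,\alpha_2)$ to $(-\alpha_1-\alpha_2,-\alpha_1)$. Starting from $(1,0)$, the pair equals $\pm(f_{d+1},f_d)$ after $d$ stages. The last rerooting makes $\alpha_2$ equal to the previous $\alpha_1$. Thus, the final value of $\alpha_2$ is $(-1)^{N-1}f_N$ for every complete path.

It remains to sum $\omega\Pi$. The first exchange converts $G_2$ into $A_2$ with factor $\beta_0(2,1)=1$. For $0\leq\mu\leq N-3$, the exchange at $h_{\mu+1}$ converts $A_\mu$ into $G_{\mu+3j}$, and the exchange at $h_{\mu+2}$ converts this into $A_{\mu+3j+3i}$. Completeness requires exactly that $j+i=1$. The two possibilities give the factors
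\begin{align*}
(j,i)=(1,0):&\quad \beta_1(\mu,\mu+1)\,\beta_0(\mu+3,\mu+2)\,v_{\mu+1}=-r_\mu v_{\mu+1},\\
(j,i)=(0,1):&\quad -\beta_1(\mu,\mu+2)\,(v_{\mu+2}+v_{\mu+1})=r_\mu(v_{\mu+2}+v_{\mu+1}).
\end{align*}
Here $\sigma_1=v_{\mu+1}$ at the prefix $h_{\mu+1}$, and $\sigma_2=v_{\mu+2}+v_{\mu+1}$ at the prefix $h_{\mu+2}$. The sum of the two factors is $r_\mu v_{\mu+2}$, and the choices for different $\mu$ are independent. Finally, $A_{N-2}$ becomes $G_{N-2}$ with factor $-1$. Therefore,
\[
\sum\omega\Pi=-\prod_{\mu=0}^{3n-1}r_\mu v_{\mu+2}=-(n!)^3(v_0v_1v_2)^n .
\]
The final order is $N,N-1,N-2$, so that $v_0v_1v_2=\sigma_1(\sigma_2-\sigma_1)(\sigma_3-\sigma_2)$. The coefficient of $\sigma_1^{2n}\sigma_3^n$ in its $n$-th power is $(-1)^n$. Since $r_{N-1}=0$, the claim follows from Lemma~\ref{le:terminal}.
\end{proof}

\begin{lemma}\label{le:incomplete}
The total contribution of all other paths has absolute value at most $288^N(n!)^3f_{N-1}^{\,J}$.
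\end{lemma}

\begin{proof}
For each residue modulo $3$, the associated index never decreases along a path, so its value of $r$ decreases by at most $n$ in total. Hence, the integers $j$ and $i$ selected along a path have sum at most $3n$. By \eqref{eq:beta-bound} and telescoping, $\abs{\omega}\leq(2^nn!)^3$. The product $\Pi$ has at most $3n$ factors. When written in terms of $\sigma_1,\sigma_2,\sigma_3$, each factor has coefficients whose absolute values sum to at most $3$. So every coefficient of $\omega\Pi$ is bounded by $6^{3n}(n!)^3\leq6^N(n!)^3$.

A contributing path with $d<N$ reductions is determined by choosing, $d$ times, one of the three sums in Lemma~\ref{le:reduce} together with a pair $(j,i)$. The number of such paths is at most $3^d\binom{3n+2d}{2d}\leq24^N$. There are thus at most $N24^N\leq48^N$ contributing paths.

It now suffices to show that $\abs{\alpha_2}\leq f_{N-1}$ at the end of a contributing path that is not complete. Write the linear form in \eqref{eq:symbol} as $\sum_\kappa c_\kappa w_\kappa$. The mutual distances of $c_0,c_1,c_2$ are
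\[
\abs{\alpha_1},\qquad\abs{\alpha_2},\qquad\abs{\alpha_1+\alpha_2}.
\]
A rerooting only permutes these three numbers. An exchange keeps the first two and replaces the third with $\abs{\alpha_1-\alpha_2}$. (This is the classical move in the Farey tree.) The other reductions do not affect them. Their initial values are $1,0,1$. By induction, after $d$ exchanges the largest of the three is at most $f_{d+2}$, and the second largest is at most $f_{d+1}$.

A path that is not complete has at most $N-2$ reductions. If at most $N-3$ of them are exchanges, the desired bound follows at once. Otherwise, there are exactly $N-2$ reductions, all of them exchanges. The last rerooting is then of type I, so the final $\alpha_2$ equals the preceding $\alpha_1$. The last exchange did not change $\alpha_1$, and only $N-3$ exchanges came before it. Again, $\abs{\alpha_2}\leq f_{N-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:seven}]
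Since $f_N\geq\frac32f_{N-1}$ and $(3/2)^{15}>437$, the choice $J=15N$ gives
\[
f_N^{\,J}\geq437^Nf_{N-1}^{\,J}\geq2\cdot288^Nf_{N-1}^{\,J}.
\]
Lemmas~\ref{le:complete} and \ref{le:incomplete} then imply
\[
\abs{\Theta(h_0B^JG_2A_1)}\geq\tfrac12(n!)^3f_N^{\,J}.
\]
The absolute values of the coefficients of $B^JG_2A_1$ sum to at most $2^{J+2n+3}$. Hence, some word $l$ beginning with $h_0$ satisfies $\abs{\Theta(l)}\geq2^{-J-2n-4}(n!)^3f_N^{\,J}$. As $l\neq\eta$, it must be a Lyndon word, and $\Theta(l)=(\Lyn(\eta),l)$.
\end{proof}

\section{Growth Bounds for Lyndon Transformation Matrices}
\label{sec:growth}

In this section, Theorem~\ref{th:seven} is transferred to an alphabet with two letters. The resulting lower bound for $T_k$ is then compared with the exact norm of $T_k^{-1}$.

\subsection{Lower bound for $T_k$}

Morphisms that send Lyndon words to Lyndon words are well understood \cite{Richomme_03}. What is needed here is a morphism that also preserves the coefficients of the transduction. The following lemma, proved in Appendix~\ref{app:encoding}, provides one.

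\begin{lemma}\label{le:encoding}
Let $Y=\{\xi_{q-1}<\cdots<\xi_1<\xi_0\}$, and let $\phi:Y^\ast\rightarrow\{x_0,x_1\}^\ast$ be the morphism defined by $\phi(\xi_i)=x_0(x_0x_1)^ix_1$. If $l$ is a Lyndon word over $Y$, then $\phi(l)$ is a Lyndon word, and
\[
(\Lyn(\phi(\eta)),\phi(l))=(\Lyn(\eta),l)
\]
for every $\eta\in Y^\ast$ with $\abs{\eta}=\abs{l}$.
\end{lemma}

Now the main theorem can be stated. No attempt has been made to optimize the constant.

\begin{theorem}\label{th:main}
Let $X$ be a finite alphabet with $\card(X)\geq2$, and set $\gamma=1/20000$. For all sufficiently large $k$, the matrix $T_k$ has an entry of absolute value at least $\exp(\gamma k^2)$. More precisely, when $k=k_n:=1104n+796$ with $n$ sufficiently large, there are a word $\eta_n$ and a Lyndon word $l_n$ over $\{x_0,x_1\}$, both of length $k_n$, such that
\begin{equation}\label{eq:main}
\abs{(\Lyn(\eta_n),l_n)}\geq\exp(\gamma k_n^2).
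\end{equation}
In particular, no bound $\norm{T_k}_\infty\leq KM^k(k!)^s$ holds for all $k$.
\end{theorem}

\begin{proof}
The expansion of a word over $\{x_0,x_1\}$ does not depend on the other letters of $X$. Apply Lemma~\ref{le:encoding} with $q=7$ to the words in Theorem~\ref{th:seven}, and call their images $\eta_n$ and $l_n$. The letters $a,g,b,e,y_0,y_1,y_2$ are encoded with lengths $14,12,10,8,6,4,2$, respectively. By \eqref{eq:eta},
\[
\abs{\eta_n}=14(J+2)+36+10J+24n+12=1104n+796 .
\]
Let $\varphi$ be the golden ratio. Since $\ln f_N=3n\ln\varphi+O(1)$ and $J=45n+30$,
\[
\ln\abs{(\Lyn(\eta_n),l_n)}\geq135\,n^2\ln\varphi-O(n).
\]
As $135\ln\varphi/1104^2>5.3\cdot10^{-5}>\gamma$, this proves \eqref{eq:main}.

For the remaining lengths, let $M_k$ be the largest absolute value of an entry of $T_k$. If $\abs{\eta}=k$, then $\eta\shuffle x_0$ is a sum of $k+1$ words, and $\Lyn(\eta\shuffle x_0)=\Lyn(\eta)x_0$ in $\re[L]$. Hence, $M_{k+1}\geq M_k/(k+1)$. For $k_n\leq k<k_{n+1}$, it follows that $M_k\geq k^{-1104}M_{k_n}$. This loss and the difference between $k^2$ and $k_n^2$ are absorbed by the slack in $\gamma$.
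\end{proof}

\subsection{The norm of $T_k^{-1}$}

It was shown in \cite[Theorem 4.5]{Gray-etal_25} that $k!\leq\norm{T_k^{-1}}_\infty\leq k!/(\ln2)^k$, and the question was raised whether the lower bound is exact. The answer is affirmative.

\begin{theorem}\label{th:inverse}
For every nonempty finite alphabet $X$ and every $k\geq1$,
\[
\norm{T_k^{-1}}_\infty=k!,\qquad \norm{T_k}_\infty\leq(k!)^{\card(X)^k}.
\]
\end{theorem}

\begin{proof}
Fix a word $\eta$ of length $k$. Its row sum in $T_k^{-1}$ is
\[
\sum_{l_1\geq\cdots\geq l_s}(l_1\shuffle\cdots\shuffle l_s,\eta).
\]
This counts the ordered partitions $(I_1,\ldots,I_s)$ of $\{1,\ldots,k\}$ for which the subwords of $\eta$ on $I_1,\ldots,I_s$ form a non-increasing sequence of Lyndon words. Associate with such a partition the permutation that lists $I_1$ in increasing order, then $I_2$, and so on. Reading the letters of $\eta$ in this order gives the word $l_1\cdots l_s$. Its unique Lyndon factorization determines the sizes of the blocks, and hence the blocks themselves. The map is therefore injective, and the row sum is at most $k!$. Equality holds for $\eta=x_0^k$.

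Next, write the triangular matrix $T_k^{-1}$ as $D+U$, where $D$ is its diagonal part. Then $\norm{D^{-1}}_\infty\leq1$, $\norm{U}_\infty\leq k!-1$, and $(D^{-1}U)^d=0$ for $d=\card(X)^k$. Thus,
\[
\norm{T_k}_\infty\leq\sum_{j<d}(k!-1)^j\leq(k!)^d.\qedhere
\]
\end{proof}

\section{Consequences for Computing Chen--Fliess Series}
\label{sec:consequences}

Two applications of Theorem~\ref{th:main} are given in this section. The first concerns convergence of the transduced series. The second concerns the use of Lyndon words as coordinates on the free Lie algebra.

\subsection{Divergence under Lyndon word transduction}

\begin{theorem}\label{th:divergence}
There is a series $c$ over $\{x_0,x_1\}$, with at most one word of each length in its support, such that
\[
\abs{(c,\eta)}\leq\exp(-\gamma\abs{\eta}^2/2),\quad\eta\in\{x_0,x_1\}^\ast,
\]
and the following holds. If $t>0$ and $u\in L_1[0,t]$ is either nonnegative or nonpositive, and is not almost everywhere zero, then the terms of the series \eqref{eq:transduced} for $F_{\Lyn(c)}[u](t)$ are unbounded.
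\end{theorem}

\begin{proof}
Let $c=\sum_n\exp(-\gamma k_n^2/2)\,\eta_n$, where the sum is over all $n$ large enough for \eqref{eq:main} to hold. Since $\Lyn$ preserves length,
\[
\abs{(\Lyn(c),l_n)}\geq\exp(\gamma k_n^2/2).
\]
Choose $0<\epsilon\leq1$ such that the set $D=\{\tau\in[0,t]:\abs{u(\tau)}\geq\epsilon\}$ has measure $\delta>0$. For a word $l$ of length $k$, the integrand of $E_l[u](t)$ has one sign. Its absolute value is at least $\epsilon^k$ on the part of the simplex of integration that lies in $D^k$, and this part has measure $\delta^k/k!$. Therefore,
\[
\abs{(\Lyn(c),l_n)E_{l_n}[u](t)}\geq\frac{(\epsilon\delta)^{k_n}}{k_n!}\exp(\gamma k_n^2/2),
\]
which tends to infinity with $n$.
\end{proof}

The series $c$ satisfies a Gevrey condition of every real order, and $F_c[u](t)$ converges absolutely for all $t$ and all integrable $u$. Nevertheless, its transduced series diverges in every ordering of the monomials, even for arbitrarily small nonzero constant inputs on arbitrarily short intervals. Summing first over all monomials of a given total length simply recovers the original series. So the identity $F_c=F_{\Lyn(c)}$ remains valid for truncations, but it can rest on enormous cancellations.

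Theorem~\ref{th:divergence} contradicts \cite[Theorem 4.7]{Gray-etal_25}. The proof given there bounds $\abs{(\Lyn(c),\ell)}$ using the absolute value of a row sum of $T_k$, whereas the sum of the absolute values is required.

\begin{example}
The row of $T_2$ indexed by the Lyndon word $x_0x_1$ is $(0,1,-1,0)$, which sums to zero. But for $c=x_0x_1-x_1x_0$, one has $(\Lyn(c),x_0x_1)=2$.
\end{example}

\subsection{Lyndon word coordinates for Lie polynomials}

A Lie polynomial is determined by its coefficients on Lyndon words. The next result shows how unstable this determination can be.

\begin{corollary}
Let $X=\{x_0,x_1\}$ and $k=k_n$ with $n$ sufficiently large. There is a homogeneous Lie polynomial of degree $k$ whose coefficients on Lyndon words are all zero except for a single one equal to $1$, and whose coefficient on some other word has absolute value at least $\exp(\gamma k^2)$. Moreover, the inverse of the unitriangular matrix $\big((P_l,l')\big)$, indexed by the Lyndon words of length $k$, has an entry of absolute value at least $4^{-k}\exp(\gamma k^2)$.
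\end{corollary}

\begin{proof}
By Lemma~\ref{le:dual} and \eqref{eq:main}, the polynomial $Q_{l_n}$ has the first property. Write $Q_{l_n}=\sum_lq_lP_l$. The numbers $q_l$ are entries of the inverse matrix. There are at most $2^k$ of them, and $\abs{(P_l,\eta_n)}\leq2^k$ for each $l$. The second claim follows.
\end{proof}

At these degrees, an error in a single Lyndon word coordinate can thus be amplified by a factor $\exp(\gamma k^2-O(k))$ when a Lie polynomial is converted to the bracket basis. This is a worst case, asymptotic statement. It does not rule out accurate computations at the small degrees used in \cite{Gray-etal_25}.

\section{Conclusions}
\label{sec:conclusions}

Over any finite alphabet with at least two letters, the Lyndon transformation matrices were shown to satisfy
\[
\exp(\gamma k^2)\leq\norm{T_k}_\infty\leq(k!)^{\card(X)^k},\qquad \norm{T_k^{-1}}_\infty=k!
\]
for all sufficiently large $k$. As a result, no Gevrey condition on a generating series guarantees convergence of its Lyndon word transduction. The true order of $\norm{T_k}_\infty$ remains open. The construction given here passes through only linearly many prefixes. A doubly exponential lower bound would seem to require control of the cancellations along exponentially long chains.

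\appendix

\section{Proof of Lemma~\ref{le:vanishing}}
\label{app:vanishing}

In cases (i) and (ii), the word $h_\nu w$ has a smaller proper suffix, so it is not a Lyndon word. It is also different from $\eta$. In case (i), this is because every suffix of $\eta$ that begins with $a$ begins with $ab$, $h_{N-1}$ or $h_N$. In case (ii), it is because $\nu<N$. Hence, $\Theta(h_\nu w)=0$.

Case (iii) is proved by downward induction on $h_\nu w$ in the finite, lexicographically ordered set of words with the content of $\eta$. The last $g$ in $\eta$ is followed by $y_0$, so $h_\nu w\neq\eta$. It can therefore be assumed that $h_\nu w$ is a Lyndon word.

Every nonempty suffix of $w$ is then larger than $h_0$. A word that begins with $a$ and is larger than $h_0$ begins either with $ax$ for a letter $x>g$ or with some $h_\mu$. Consequently, $w$ factors into pieces of three kinds: letters other than $a$, pairs $ax$ with $x>g$, and words $h_\mu$. Here $\mu\geq\nu$ by the Lyndon property, and $\mu\neq\nu$ because $y_\nu$ occurs only once. Replace each pair $ax$ with $[a,x]$ and each $h_\mu$ with $A_\mu$. This gives a product $p_1\cdots p_s$ that equals $w$ plus a combination of larger words with the same content.

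The last $g$ in $w$ is a piece by itself, say $p_d=g$, and the later factors contain neither $g$ nor any $y_i$. In particular, every factor $A_\mu$ precedes $p_d$. So every product on either side of \eqref{eq:reroot} ends in $p_d\cdots p_s$, and all of its words satisfy condition (iii). After the prefixes are attached, all of these words except $h_\nu w$ itself are larger than $h_\nu w$. They are annihilated by $\Theta$ according to the induction hypothesis. Therefore, \eqref{eq:reroot} reduces to $\Theta_\nu(w)=0$.

\section{Proof of Lemma~\ref{le:encoding}}
\label{app:encoding}

Put $z_i=\phi(\xi_i)$. Then $z_{q-1}<\cdots<z_0$, and no $z_i$ is a prefix of another. Thus, $\phi$ is strictly increasing. Call a binary word \emph{balanced} if it contains $x_0$ and $x_1$ equally often.

The first step is to identify the Lyndon words in the image of $\phi$. Clearly, $z_0$ is a Lyndon word. If $l\neq\xi_0$ is a Lyndon word, then it does not begin with the largest letter $\xi_0$, so $\phi(l)$ begins with $x_0x_0$. A suffix of $\phi(l)$ that starts strictly inside a block $z_i$ begins with $x_1$ or $x_0x_1$. Any other proper nonempty suffix is the image of a suffix of $l$. Hence, $\phi(l)$ is a Lyndon word.

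Conversely, let $w\geq z_{q-1}$ be a balanced Lyndon word. Each nonempty suffix of $w$ is at least $z_{q-1}$, so it begins with $x_1$ or with some $z_i$. Thus, $w$ is a concatenation of such pieces. Since $w$ and the $z_i$ are balanced, no piece is equal to $x_1$. So $w=\phi(l)$ for some $l$, and $l$ is a Lyndon word because $\phi$ is increasing.

Next, let $H=[x_0,x_1]$, and let $\Phi$ be the algebra homomorphism defined by
\[
\Phi(\xi_i)=[x_0,\operatorname{ad}_H^i(x_1)]
=\sum_{j=0}^i(-1)^j\binom{i}{j}\left(x_0H^{i-j}x_1H^j-H^{i-j}x_1H^jx_0\right).
\]
It maps Lie polynomials to Lie polynomials. Every word in $\Phi(\xi_i)$ is balanced, has the same length as $z_i$, and is at least $z_i$. Thus, if $R$ is a Lie polynomial over $Y$, every word in $\Phi(R)$ is balanced and at least $z_{q-1}$. It follows that every Lyndon word in the support of $\Phi(R)$ is the image under $\phi$ of a Lyndon word.

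A \emph{Dyck word} is a balanced word in which no prefix has more letters $x_1$ than $x_0$. A \emph{return} is a nonempty balanced prefix. The word $\phi(w')$ is a Dyck word with exactly $\abs{w'}$ returns. In the displayed expansion, the second family of terms contains no Dyck word. In the first family, the only Dyck word with a single return is $z_i$, and it has coefficient one. A concatenation of balanced words is a Dyck word only if each of them is. Counting returns therefore gives
\begin{equation}\label{eq:returns}
(\Phi(w),\phi(w'))=
\begin{cases}
0, & \abs{w'}<\abs{w},\\
\delta_{ww'}, & \abs{w'}=\abs{w},
\end{cases}
\qquad w,w'\in Y^\ast .
\end{equation}

Now fix $l$, and let $k=\abs{\phi(l)}$. Start with $R=Q_l$. For $d=\abs{l}+1,\ldots,k/2$ in turn, subtract from $R$ the Lie polynomial
\[
\sum(\Phi(R),\phi(l'))\,Q_{l'},
\]
where the sum is over the Lyndon words $l'$ with $\abs{l'}=d$ and $\abs{\phi(l')}=k$. Throughout this process, $\Phi(R)$ is homogeneous of degree $k$. By \eqref{eq:returns}, step $d$ cancels the coefficients of these words $\phi(l')$ and does not alter the coefficient of any $\phi(w')$ with $\abs{w'}<d$. At the end, $\phi(l)$ is the only Lyndon word in the support of $\Phi(R)$, and its coefficient is one. If $\abs{\eta}=\abs{l}$, then \eqref{eq:Ree}, \eqref{eq:returns} and Lemma~\ref{le:dual} give
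\[
(\Lyn(\phi(\eta)),\phi(l))=(\Phi(R),\phi(\eta))=(Q_l,\eta)=(\Lyn(\eta),l).
\]

\end{document}
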